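# HOW OFTEN SMALL NOISE MAKES RANDOM PARAFAC DATA DEGENERATE, AND WHY TWO-FACTOR DEGENERACIES PREDOMINATE

Claude

*Autonomous unpublished manuscript*

Suppose $R\ge2$ factors are fitted to an $I\times J\times K$ array made of $R$ factors with standard normal loadings, plus normal noise of standard deviation $\sigma$. Let $I\ge J\ge K\ge2$ and $J\ge4R-6$, and let $\nu$ be the number of modes of size $K$. Theorem 1 shows that, as $\sigma\to0$, the probability that no least-squares solution exists is asymptotic to a positive constant times $\sigma^{K-1}(\log 1/\sigma)^{\nu-1}$. All but a vanishing fraction of these cases are single two-factor degeneracies. Theorem 2 gives the order of the probability of every pattern of degeneracy, when two loading matrices are fixed with full column rank and the third has random columns bounded away from zero. Theorem 3 shows that data with a certain $3\times3\times3$ core of rank 5, plus small normal noise, give a three-factor degeneracy with probability tending to $1/2$.

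## 1. INTRODUCTION

Kruskal, Harshman, and Lundy (1989) showed that data which satisfy 3-mode factor analysis (3-MFA) with a $2\times2\times2$ core of rank 3 have no best two-factor PARAFAC solution. As the fit improves, the two factors grow without bound and nearly cancel. They reported that most degeneracies met in practice involve exactly two factors, and suggested that their mechanism accounts for many cases. They also guessed that three-factor degeneracies are connected with $3\times3\times3$ cores of rank 4 or 5. This paper proves versions of all three statements for data with small noise, and finds how often degeneracy occurs.

Much has been learned about which degeneracies are possible. Paatero (2000) constructed degenerate sequences with more than two factors. Stegeman (2006) analyzed $p\times p\times2$ arrays. De Silva and Lim (2008) showed that the arrays with no best two-factor solution have positive volume. Krijnen, Dijkstra, and Stegeman (2008) showed that the absence of a minimum forces factors to diverge. Stegeman (2012, 2013) introduced cores of Jordan type to compute the limits of diverging factors, and we use such cores below.

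Less is known about how likely degeneracy is. For pure noise there are a few exact values; for example, a standard normal $2\times2\times2$ array has rank 3 with probability $1-\pi/4$ (Bergqvist, 2013). For signal plus noise, the closest work is that of Evert and De Lathauwer (2022), who give a noise level below which a best solution is guaranteed. Beltrán, Breiding, and Vannieuwenhoven (2019) used nearly parallel random loadings to bound the distribution of the condition number from below. Neither a failed guarantee nor a large condition number implies degeneracy. As far as we know, the order of magnitude of its probability has not been determined before, nor have the relative frequencies of its different kinds.

Our results concern the least-squares problem itself, and so apply to every sequence of solutions that approaches the best possible fit. They are asymptotic in the noise level, and we do not compute the constants in Theorems 1 and 2.

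## 2. PRELIMINARIES

**Notation.** All arrays are real and $\|\cdot\|$ is the Euclidean norm. We write $(a,b,c)\circledast G$ for the 3-MFA array with loading matrices $a,b,c$ and core $G$. We write $[a,b,c]=\sum_{r=1}^R a_r\otimes b_r\otimes c_r$ for the PARAFAC array, whose terms are its *triads*. The relation $f\lesssim g$ means $f\le Cg$ for a constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

Given data $X$, let $Q$ be the residual sum of squares of an $R$-factor solution. We call $X$ *degenerate* if $Q$ has no minimum. An *optimizing sequence* is a sequence of solutions along which $Q$ tends to its infimum. Let $S$ be the closure of the set of arrays of rank at most $R$. The fitted arrays of an optimizing sequence have a subsequence converging to a point of $S$ nearest to $X$.

We say that $X$ has *pattern* $(k_1,\dots,k_g)$ if every optimizing sequence has a subsequence along which the factors fall into groups of these sizes, in such a way that

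(i) the sum of the triads in each group converges, and

(ii) the sum over any set of factors that is not a union of groups tends to infinity in norm.

If some $k_j\ge2$, then $X$ is degenerate. The pattern $(k,1,\dots,1)$ is a *$k$-factor degeneracy*. Degeneracy is a first-order condition on $X$, and so, by a diagonal argument, is having a given pattern. The corresponding sets of arrays are therefore semialgebraic.

Let $N$ be the nilpotent Jordan block of size $k$, and let $H_k$ be the $k\times k\times k$ core with slices $\mathrm{Id},N,\dots,N^{k-1}$. It describes multiplication of polynomials modulo $x^k$, and has rank $2k-1$ (Alder & Strassen, 1981). Thus $H_2$ has rank 3 and $H_3$ has rank 5. A *Jordan term* of size $k\ge2$ is an array $(a,b,c)\circledast H_k$ in which $a$ and $b$ have rank $k$ and the first two columns of $c$ are independent. A Jordan term of size 1 is a nonzero triad.

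**Well separated factors.** Let $x$ be a matrix with $R$ nonzero columns. Let $s(x)$ be its $R$-th singular value after the columns are scaled to length 1. Measure the distance between two columns by the sine of their angle. For $1\le j<R$, let $\delta_j(x)$ be the largest $t$ such that some $R-j+1$ columns are at mutual distance at least $t$. Then $\delta_1\le\delta_2\le\cdots$, and $\delta_1$ is the distance between the closest two columns.

Apart from its constant, the case $j=1$ of the next lemma is the guarantee of Evert and De Lathauwer (2022).

> *Lemma 1:* Let $\lambda$ be the smallest norm of a triad of $[a,b,c]$. There is a constant $C$, depending only on the sizes, with the following property. If
> $$C\,\|X-[a,b,c]\|<\lambda\,s(a)\,s(b)\,\delta_j(c),$$
> then every optimizing sequence for $X$ has a subsequence along which the factors split into at least $R-j+1$ nonempty sets with convergent sums.

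*Proof:* Scale the columns of $b$ and $c$ to length 1. Choose a unit vector $w_1$ with $|w_1\cdot c_r|\gtrsim1$ for all $r$, and put $z_r=c_r/(w_1\cdot c_r)$. Then choose a unit vector $w_2$ with $|w_2\cdot(z_r-z_{r'})|\gtrsim\|z_r-z_{r'}\|$ for all $r,r'$. A random choice works in both cases. Since $\|z_r\|\ge1$, some $R-j+1$ of the numbers $w_2\cdot z_r$ have mutual distances $\gtrsim\delta_j(c)$.

Pass to a subsequence whose fitted arrays converge to $Y$, so that $\|Y-[a,b,c]\|\le2\|X-[a,b,c]\|$. Let $Y(w)$ be the combination of the slices of $Y$ with coefficients $w$. With $^+$ denoting the pseudoinverse, put $G_l=a^+Y(w_l)b^{+T}$. If $C$ is large, then $G_1$ is nonsingular and
$$G_2G_1^{-1}=\operatorname{diag}(w_2\cdot z_r)+O(\delta_j(c)/C).$$
By Gershgorin's theorem, this matrix has at least $R-j+1$ distinct eigenvalues.

Form the same matrices from a late member $\hat Y=[\hat a,\hat b,\hat c]$ of the subsequence. The columns of $a^+\hat a$ are a basis of eigenvectors of $\hat G_2\hat G_1^{-1}$. Fix an eigenvalue of $G_2G_1^{-1}$, and let $\hat\Pi$ be the spectral projector of $\hat G_2\hat G_1^{-1}$ for the eigenvalues that tend to it. Then $\hat\Pi$ converges, and so does
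$$\hat Y(w_1)\,b^{+T}\hat G_1^{-1}\hat\Pi\,a^+=\hat a\,(a^+\hat a)^{-1}\hat\Pi\,a^+ .$$
Applied to the first mode of $\hat Y$, this matrix keeps the triads belonging to $\hat\Pi$ and annihilates the others. Hence their sum converges. ∎

**Coordinates near a block array.** We say that $Z$ is *in block form*, with sizes $k_1+\dots+k_g=R$, if after changes of basis in the three modes its slices are
$$Z_1=\operatorname{diag}(\mathrm{Id}_R,0),\qquad Z_l=\operatorname{diag}(N_{1l},\dots,N_{gl},0)\quad(2\le l\le K).$$
Here $N_{jl}$ is $k_j\times k_j$, and $N_{12},\dots,N_{g2}$ are required to have disjoint spectra. For example, let $a$ and $b$ have rank $R$, and let the nonzero columns $c_1,\dots,c_R$ fall into $g$ classes of parallel vectors. Then $[a,b,c]$ is in block form with scalar matrices $N_{jl}$.

Let $\mathcal C_k$ be the closure of the set of $(K-1)$-tuples of $k\times k$ matrices that are simultaneously diagonalizable over the reals. A point at which every $N_{j2}$ is similar to a single Jordan block will be called a *Jordan point*.

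> *Lemma 2:* (a) Near an array in block form there are analytic coordinates $(q,(N_{jl}),\omega)$ in which $S$ coincides with the cone
> $$\mathcal T=\{\omega=0,\ (N_{j2},\dots,N_{jK})\in\mathcal C_{k_j}\text{ for all }j\}.$$
> An array with $\omega=0$ is the sum of $g$ blocks with slices $A_j(q)N_{jl}B_j(q)^T$, where $N_{j1}=\mathrm{Id}$. The matrices $(A_1\cdots A_g)$ and $(B_1\cdots B_g)$ are analytic in $q$ and have rank $R$. In any $R$-factor decomposition of the array, the $j$-th block is the sum of $k_j$ of the triads.
>
> (b) Near a Jordan point of $\mathcal T$ there are analytic coordinates $(y,p,\omega')$, centered at that point, in which $\mathcal T=\{\omega'=0,\ p\in\Gamma\}$. Here $p$ lists the power sums $p_{j2},\dots,p_{jk_j}$ of the deviations of the eigenvalues of $N_{j2}$ from their mean, and $\Gamma$ is the set of $p$ for which all deviations are real. Throughout this neighborhood $N_{j2}$ has one Jordan block for each eigenvalue.
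>
> (c) Suppose every point of $S$ nearest to $X$ is a Jordan point with sizes $k_1,\dots,k_g$. Then $X$ has pattern $(k_1,\dots,k_g)$, and each group converges to a Jordan term.

*Proof:* (a) Let $\alpha,\beta,\gamma$ be the upper left, upper right and lower left parts of the first slice of a nearby array, where $\alpha$ is $R\times R$. Put
$$L=\begin{pmatrix}\alpha&0\\ \gamma&\mathrm{Id}\end{pmatrix},\qquad M=\begin{pmatrix}\mathrm{Id}&\alpha^{-1}\beta\\0&\mathrm{Id}\end{pmatrix}.$$
The first slice is $L\begin{pmatrix}\mathrm{Id}&0\\0&*\end{pmatrix}M$, and we write the $l$-th slice as $L\begin{pmatrix}F_l&*\\ *&*\end{pmatrix}M$. Since the spectra are disjoint, the inverse function theorem gives a unique $T$ near the identity, with identity diagonal blocks, for which $T^{-1}F_2T$ is block diagonal. Take $q=(L,M,T)$, and let the $N_{jl}$ be the diagonal blocks of $T^{-1}F_lT$. Let $\omega$ consist of the stars and the off-diagonal blocks for $l\ge3$.

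Suppose the array is a sum of $R$ triads. Its first slice has rank $R$, so the row and column spaces of that slice contain those of all slices, and the stars vanish. The triads give a common basis of eigenvectors of the $F_l$, and each of these vectors belongs to one block. Hence $\omega=0$ and each tuple is diagonalizable. The converse is immediate. Now take closures.

(b) Treat each block separately and drop $j$. Fix a cyclic vector $\xi$ of $N_2$ at the given point. Nearby, the vectors $N_2\xi,\dots,N_2^{k-1}\xi$ and the characteristic polynomial form coordinates for $N_2$. The polynomial may be replaced by the mean of its roots and $p_2,\dots,p_k$. Each further $N_l$ is uniquely a polynomial in $N_2$ of degree less than $k$, plus an element of a fixed complementary subspace.

A matrix commuting with $N_2$ is a polynomial in $N_2$, and real roots can be perturbed to distinct real roots. So the tuple lies in $\mathcal C_k$ exactly when the complementary parts vanish and the roots are real. Adjoin the complementary parts to $\omega$ to form $\omega'$.

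(c) Along a subsequence the fitted arrays converge to a Jordan point. By (a) their blocks converge, and by the proof of (b) the limits are Jordan terms. The first slice of a partial sum of triads is $\sum_jA_j\Pi_jB_j^T$, where $\Pi_j$ is an idempotent commuting with $N_{j2}$. If this is bounded along a subsequence, each $\Pi_j$ has a limit point that is an idempotent commuting with a Jordan block. That limit is $0$ or $\mathrm{Id}$, so the partial sum is taken over a union of groups. ∎

We shall use the fact that
$$|p_{ji}|\le p_{j2}^{\,i/2}\qquad\text{on }\Gamma. \tag{1}$$

## 3. PARAFAC DEGENERACIES: HOW OFTEN THEY OCCUR

A standard way to simulate PARAFAC data is to draw normal loadings and add normal noise. The following theorem describes what happens when such data are fitted with the correct number of factors.

> *Theorem 1:* Let $R\ge2$ and $I\ge J\ge K\ge2$, and suppose that
> $$K\ge3R-4\qquad\text{or}\qquad J\ge K+R-1. \tag{2}$$
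> Let $\nu$ be the number of $I,J,K$ that equal $K$. Fit $R$ factors to $X=[a,b,c]+\sigma E$, where $a,b,c$ have $R$ columns and all entries of $a,b,c,E$ are independent standard normal. Let $\sigma\to0$.
>
> (a) There is a constant $\gamma>0$, depending only on $I,J,K,R$, such that
> $$\Pr(X\text{ is degenerate})\sim\gamma\,\sigma^{K-1}(\log1/\sigma)^{\nu-1}.$$
>
> (b) Given that $X$ is degenerate, it has pattern $(2,1,\dots,1)$ with probability $1-O(\sigma^\beta)$, for some $\beta>0$.
>
> (c) Suppose $X$ has this pattern, and take a subsequence as in the definition. The ratio of the norms of the two diverging triads tends to 1, and the product of their three cosines tends to $-1$. Subtract the limits of the other triads from $X$, and project each mode perpendicularly onto the span of the fibers of the limit of the pair. The result has a perfect 3-MFA solution with a $2\times2\times2$ core of rank 3.

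Condition (2) holds whenever $J\ge4R-6$. In particular it holds for all sizes when $R=2$. We make no claim about sizes that violate it.

Part (c) is elementary, and we include it to interpret (b). The signal here satisfies PARAFAC exactly. Even so, in nearly every degenerate case the noise has created a core of the kind studied by Kruskal et al. (1989), and a filtering like theirs reveals it.

The proof also explains the rate. For suitable loadings, two true factors are at risk as soon as the *product* of their angles in the three modes is of order $\sigma$. A small angle is most probable in a shortest mode. When several modes are shortest, the logarithms count the ways of sharing the product among them.

*Proof of Theorem 1:* We first prove the upper bounds, then the lower bound, and then complete the three parts.

**Step 1: Distributions.** Let $x$ be an $n\times R$ standard normal matrix. Its column directions are uniform, and independent of its column lengths. If $\delta_j(x)<t$, a maximal set of columns at mutual distance at least $t$ omits at least $j$ columns. Each omitted column is within $t$ of a member of the set. Hence
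$$\Pr(\delta_j(x)<t)\lesssim t^{\,j(n-1)}. \tag{3}$$

Suppose $n\ge R$, scale the columns to length 1, and fix an ordering of them. Let $h_r$ be the distance from column $r$ to the span of the preceding columns. Then $h_2,\dots,h_R$ are independent, with $\Pr(h_r<t)\lesssim t^{n-r+1}$. So $h_*=h_3\cdots h_R$ has finite negative moments of every order less than $n-R+1$. The product of the singular values is $h_2h_*$, and each of them is at most $\sqrt R$. Therefore
$$s(x)\gtrsim h_2h_*. \tag{4}$$
For an ordering that begins with the closest pair, $h_2=\delta_1(x)$. We can use that ordering at the cost of a union bound over all orderings.

Finally, the smallest triad norm $\lambda$ has finite negative moments of every order less than $K$, and $\|E\|$ has all positive moments.

**Step 2: Upper bounds.** Let $\mathcal E_1$ be the event that $X$ is degenerate. Let $\mathcal E_2$ be the event that it is degenerate and does not have pattern $(2,1,\dots,1)$. If $R=2$ then $\mathcal E_2$ is empty, so we assume $R\ge3$ when discussing it.

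If the conclusion of Lemma 1 holds with $j=1$, then $Q$ has a minimum. Suppose it holds with $j=2$ and $Q$ has no minimum. Then $R-2$ triads converge, the sum of the other two converges, and those two must tend to infinity. Thus on $\mathcal E_j$ we have
$$\lambda\,s(a)\,s(b)\,\delta_j(c)\lesssim\sigma\|E\|, \tag{5}$$
together with the two inequalities obtained by permuting the modes.

*Suppose $J\ge K+R-1$.* Then $\nu=1$. By Step 1, $\|E\|/(\lambda s(a)s(b))$ has finite moments of every order less than $K$, and is independent of $\delta_j(c)$. Hence (3) and (5) give $\Pr(\mathcal E_1)\lesssim\sigma^{K-1}$. Since $2(K-1)\ge K$, they also give $\Pr(\mathcal E_2)\lesssim\sigma^m$ for every $m<K$.

*Suppose $K\ge3R-4$.* Now no single inequality (5) is enough, and we take the geometric mean of all three:
$$\lambda\prod_{x=a,b,c}\delta_j(x)^{1/3}s(x)^{2/3}\lesssim\sigma\|E\|. \tag{6}$$
Put $\tau=2(K-1)/(3(K-R+1))$. Our assumption gives $2/3\le\tau<1$.

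For $j=1$, (4) turns (6) into $\lambda\prod_xh_2(x)h_*(x)^{2/3}\lesssim\sigma\|E\|$. Keep on the left the $\nu$ variables $h_2$ that belong to modes of size $K$, and move everything else to the right. For fixed orderings the right side becomes $\sigma\Xi$, where $\Xi$ is independent of the left side. Since $\tau<1$, the variable $\Xi$ has a finite moment of some order greater than $K-1$. A product of $\nu$ independent variables in $[0,1]$, each less than $t$ with probability $O(t^{K-1})$, is less than $t$ with probability $O(t^{K-1}(1+|\log t|)^{\nu-1})$. Take $t=\sigma\Xi$ and average. In both cases of (2) we now have
$$\Pr(\mathcal E_1)\lesssim\sigma^{K-1}(\log1/\sigma)^{\nu-1}. \tag{7}$$

For $j=2$, use (4) and $\delta_2\ge\delta_1=h_2$ to obtain in each mode
$$\delta_2^{1/3}s^{2/3}\gtrsim\delta_2^{\,1-\tau}\,\bigl(h_2h_*^{2/(3\tau)}\bigr)^{\tau}.$$
The expression in parentheses has finite negative moments of every order less than $K-1$. By (3), $\delta_2$ has them of every order less than $2(K-1)$. By Hölder's inequality, the right side has them of every order less than $2(K-1)/(1+\tau)$, which exceeds $K-1$. The modes are independent, so Markov's inequality applies to (6). In both cases of (2) we conclude that
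$$\Pr(\mathcal E_2)\lesssim\sigma^m\qquad\text{for some }m>K-1. \tag{8}$$

**Step 3: Loadings at risk.** Write the first two columns of the loading matrices as
$$\begin{aligned}
a_1&=u_0,& a_2&=\alpha_1(u_0+\theta_1u_1),\\
b_1&=v_0,& b_2&=\alpha_2(v_0+\theta_2v_1),\\
c_1&=w_0,& c_2&=\alpha_3(w_0+\theta_3w_1),
\end{aligned}$$
where $u_1,v_1,w_1$ are unit vectors perpendicular to $u_0,v_0,w_0$ respectively. Put $\kappa=\alpha_1\alpha_2\alpha_3$, and let $t_3,\dots,t_R$ be the remaining triads. Confine all parameters except the $\theta_i$ to a small compact neighborhood of a point at which

- $\kappa=-1$;
- $u_0,u_1,a_3,\dots,a_R$ are independent, and so are $v_0,v_1,b_3,\dots,b_R$;
- $w_0,c_3,\dots,c_R$ are nonzero and pairwise nonparallel.

Require also that
$$\sigma^{1/4}\le\theta_1,\theta_2\le1,\qquad\sigma\le\theta_1\theta_2\theta_3\le2\sigma. \tag{9}$$
Then $\theta_3/\theta_1$ and $\theta_3/\theta_2$ are $O(\sigma^{1/4})$. The volume element contains $\theta_1^{I-2}\theta_2^{J-2}\theta_3^{K-2}$. So for any fixed neighborhood, these loadings have probability at least a constant times
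$$\sigma^{K-1}\int_{\sigma^{1/4}}^1\theta_1^{I-K-1}d\theta_1\int_{\sigma^{1/4}}^1\theta_2^{J-K-1}d\theta_2\ \asymp\ \sigma^{K-1}(\log1/\sigma)^{\nu-1}. \tag{10}$$

We shall find a fixed $\varepsilon>0$ such that, within distance $O(\sigma)$ of each such $[a,b,c]$, there is a ball of radius $\varepsilon\sigma$ consisting of degenerate arrays. The noise puts $X$ in that ball with probability bounded away from zero. This will prove the reverse of (7).

Let $G(z)$ be the $2\times2\times2$ array with $G_{000}=1+\kappa$, $G_{111}=z$, and all other entries $\kappa$. Put
$$P(z)=\bigl((u_0,\theta_1u_1),\,(v_0,\theta_2v_1),\,(w_0,\theta_3w_1)\bigr)\circledast G(z).$$
The first two true triads add up to $P(\kappa)$, and $\|P(z)-P(z')\|\le2\sigma|z-z'|$.

For a $2\times2\times2$ array with slices $G_0,G_1$, consider the discriminant of $\det(G_0+tG_1)$ as a quadratic in $t$. It is nonnegative if the rank is at most 2, and the rank is 2 if it is positive. For $G(z)$ it equals
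$$((1+\kappa)z-\kappa^2)^2-4\kappa^2(z-\kappa),$$
which is $-3-4z$ when $\kappa=-1$.

Let $\eta>0$ be a small number to be fixed in Step 5. Shrink the range of $\kappa$ so that the discriminant is at most $-2\eta$ at $z=-\frac34+\eta$ and is positive at $z=-\frac34-\eta$. The center of our ball is
$$Y'=P'+\sum_{r\ge3}t_r,\qquad P'=P(-\tfrac34+\eta).$$
In Steps 4 and 5 the implied constants do not depend on $\eta$, $\varepsilon$, $\sigma$ or the particular loadings, and $o(\cdot)$ is uniform as $\sigma\to0$.

Suppose $\|X-Y'\|\le\varepsilon\sigma$ with $\varepsilon\le\eta$, and suppose that $X$ has a least-squares solution, with fitted array $Y$. We derive a contradiction. The array $P(-\frac34-\eta)+\sum t_r$ has rank at most $R$, so
$$\|Y-Y'\|\le6\eta\sigma. \tag{11}$$

**Step 4: The fitted array splits stably.** Put $U=\operatorname{span}(u_0,u_1)$ and $V=\operatorname{span}(v_0,v_1)$. In the first mode apply the linear map that divides $u_1$ by $\theta_1$, and fixes $u_0,a_3,\dots,a_R$ and everything perpendicular to all these vectors. Apply the corresponding map in the second mode. Together they have norm $O(1/(\theta_1\theta_2))$, and their inverses are bounded.

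By (9) and (11), the image of $Y$ is within $O(\theta_3)$ of
$$\bigl((u_0,u_1)\,G_0\,(v_0,v_1)^T\bigr)\otimes w_0+\sum_{r\ge3}t_r .$$
The slice $G_0$ is nonsingular, so this array is in block form with sizes $2,1,\dots,1$. Our neighborhood is small, so a single chart of Lemma 2(a) serves for all such arrays. Apply that lemma and undo the two maps. We obtain
$$Y=\hat P+\sum_{r\ge3}\hat t_r,$$
where the $\hat t_r=t_r+O(\theta_3)$ are fitted triads and $\hat P$ is the sum of the other two. The fibers of $\hat P$ in the first two modes span planes at angles $O(\theta_3/\theta_1)$ from $U$ and $O(\theta_3/\theta_2)$ from $V$.

Put $D=\|\hat P-P'\|+\sum\|\hat t_r-t_r\|$. We claim that
$$D\lesssim\|Y-Y'\|. \tag{12}$$
Let $\Pi_i$ be the perpendicular projection of mode $i$ onto the span of the fibers of $\hat P$. Then
$$P'-\hat P=\Pi_1\Pi_2(P'-\hat P)+(1-\Pi_1)P'+\Pi_1(1-\Pi_2)P',$$
and each term has norm at most $D$.

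Since $G_0$ is nonsingular, the row space of the mode-1 unfolding of $P'$ has a basis $v_0\otimes w_0+O(\theta_3)$, $\theta_2v_1\otimes w_0+O(\theta_3)$. So it is at angle $o(1)$ from $V\otimes w_0$. Likewise the row space of the mode-2 unfolding is at angle $o(1)$ from $U\otimes w_0$. It follows that $P'-\hat P$ is within $o(D)$ of
$$T_0=U\otimes V\otimes\mathbb R^K+\mathbb R^I\otimes V\otimes w_0+U\otimes\mathbb R^J\otimes w_0 .$$
Also $t_r-\hat t_r$ is within $o(D)$ of the tangent space $T_r$ to the rank-one arrays at $t_r$.

The sum $T_0+T_3+\dots+T_R$ is direct. To see this, extend $u_0,u_1,a_3,\dots,a_R$ and $v_0,v_1,b_3,\dots,b_R$ to bases, and look at the mode-3 fibers. A fiber in a diagonal block receives a contribution from only one of the spaces. Any other fiber receives at most two, and these are multiples of nonparallel vectors among $w_0,c_3,\dots,c_R$. By compactness the directness is uniform. Hence $D\lesssim\|Y-Y'\|+o(D)$, which proves (12).

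**Step 5: The normal equations fail.** Let $T$ be the space of first-order changes in $Y$ produced by varying the fitted loadings. Since the solution is a minimum, $X-Y$ is perpendicular to $T$. We show that $Y'-Y$ lies almost in $T$.

The three unfoldings of $G(-\frac34)$ have rank 2 when $\kappa=-1$. By (9), each unfolding $P'_{(i)}$ of $P'$ therefore satisfies $\|(P'_{(i)})^+\|\lesssim1/\sigma$. Let $\Omega_i$ be the perpendicular projection onto the row space of $\hat P_{(i)}$. From $P'_{(i)}=P'_{(i)}(P'_{(i)})^+P'_{(i)}$ we get
$$\|(1-\Pi_i)P'_{(i)}(1-\Omega_i)\|\lesssim D^2/\sigma .$$
Every array whose mode-$i$ unfolding has its rows in that row space belongs to $T$. Such an array is also fixed by the two projections $\Pi_{i'}$ with $i'\ne i$.

Furthermore $T$ contains the range of $\Pi_1\Pi_2\Pi_3$. That range is spanned by outer products of loading vectors of the two factors of $\hat P$, and in each such product at least two of the three vectors come from the same factor. Now
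$$P'-\hat P=\Pi_1\Pi_2\Pi_3(P'-\hat P)+(1-\Pi_1)P'+\Pi_1(1-\Pi_2)P'+\Pi_1\Pi_2(1-\Pi_3)P',$$
so $P'-\hat P$ is within $O(D^2/\sigma)$ of $T$. Each $t_r-\hat t_r$ is within $O(D^2)$ of $T$. By (11) and (12), the distance from $Y'-Y$ to $T$ is $O(\eta)\|Y'-Y\|$.

Fix $\eta$ so that this distance is at most $\frac12\|Y'-Y\|$. The projections of $Y'-Y$ and $Y'-X$ onto $T$ are equal, so $\|Y'-Y\|\le2\varepsilon\sigma$. By (12), $\|\hat P-P'\|\lesssim\varepsilon\sigma$.

Finally apply to $\hat P$ the pseudoinverses of the three loading matrices in the definition of $P(z)$. The product of their norms is $O(1/\sigma)$. The result is a $2\times2\times2$ array of rank at most 2 within $O(\varepsilon)$ of $G(-\frac34+\eta)$. For a small fixed $\varepsilon$ its discriminant is negative, which is impossible. So the whole ball is degenerate. With (7) and (10),
$$\Pr(\mathcal E_1)\asymp\sigma^{K-1}(\log1/\sigma)^{\nu-1}. \tag{13}$$

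**Step 6: Conclusion.** Part (b) follows from (8) and (13).

For (a), let $f(t)$ be the probability that $[a,b,c]+tE$ is degenerate when $a,b,c,E$ are independent and uniform on their unit spheres. This is the volume of a semialgebraic family of sets. Comte, Lion, and Rolin (2000) proved that such a volume, where finite, is a polynomial in globally subanalytic functions of the parameter and their logarithms. Subanalytic functions of one variable have Puiseux expansions. So either $f$ vanishes for small $t>0$, or $f(t)\sim\gamma_0t^\alpha(\log1/t)^\ell$ with $\gamma_0>0$.

In the normal model, $\Pr(\mathcal E_1)=\mathbb E f(\sigma\rho)$, where $\rho=\|E\|/(\|a\|\|b\|\|c\|)$ has finite moments of every order less than $KR$. If $f$ vanished near 0, or if $\alpha>K-1$, we would get $\Pr(\mathcal E_1)\lesssim\sigma^m$ for some $m>K-1$, contrary to (13). So $\alpha\le K-1$, and dominated convergence gives
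$$\Pr(\mathcal E_1)\sim\gamma_0\,\mathbb E(\rho^\alpha)\,\sigma^\alpha(\log1/\sigma)^\ell .$$
Comparison with (13) proves (a).

For (c), two triads that tend to infinity with bounded sum have norm ratio tending to 1 and cosine tending to $-1$. That cosine is the product of the three mode cosines. The limit $P$ of the pair has rank greater than 2, since $Q$ has no minimum. By de Silva and Lim (2008, Theorem 1.1), such a limit has rank 3 and its fibers span a plane in each mode.

Let $X'$ be $X$ minus the limits of the other triads. No array of rank at most 2 is closer to $X'$ than $P$ is. If the projection of $X'$ onto the product of the three planes had rank at most 2, it would differ from $P$ and so be strictly closer to $X'$. Its rank is therefore 3, the largest possible for a $2\times2\times2$ array. ∎

## 4. LARGER DEGENERACIES: A CONNECTION WITH 3-MFA

Theorem 1 shows that all other degeneracies are rare. The next theorem says exactly how rare each one is, in a model where only one mode is sampled and no true factor can be arbitrarily weak. In this section $I,J,K$ may come in any order.

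> *Theorem 2:* Let $2\le R\le\min(I,J)$ and $K\ge2$, and let $a$ and $b$ be fixed loading matrices of rank $R$. Let the $R$ columns of $c$ be independent with a common bounded density. Suppose the density has compact support not containing 0, and is bounded away from zero on some ball. Fit $R$ factors to $X=[a,b,c]+\sigma E$, where $E$ is standard normal and independent of $c$. Then for any positive integers $k_1+\dots+k_g=R$ with $g<R$,
> $$\Pr\bigl(X\text{ has pattern }(k_1,\dots,k_g)\bigr)\asymp\sigma^{(K-1)(R-g)}\qquad(\sigma\to0).$$
> The lower bound remains true if we also require the $j$-th group to converge to a Jordan term whose third loading matrix has rank $\min(K,k_j)$, for every $j$.

> *Corollary 2a:* In this model a $k$-factor degeneracy has probability of order $\sigma^{(k-1)(K-1)}$, for $2\le k\le R$.

> *Corollary 2b:* If $2\le R\le\min(I,J)$ and $K\ge2$, every pattern of degeneracy occurs on a nonempty open set of $I\times J\times K$ arrays.

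The second corollary holds because a semialgebraic set of positive volume has interior points.

In the last theorem the signal itself has a 3-MFA core.

> *Theorem 3:* Let $Y_0=(a,b,c)\circledast H_k$ be any Jordan term of size $k\ge2$. Fit $k$ factors to $X=Y_0+\sigma E$, where $E$ is standard normal. As $\sigma\to0$, the probability of pattern $(k)$ tends to $1/2$, and so does the probability of pattern $(k-1,1)$.

For $k=2$ the second pattern is not degenerate. For $k\ge3$ both patterns are, so degeneracy has probability tending to 1. In particular, the $3\times3\times3$ core $H_3$ of rank 5, with any loading matrices of full column rank, gives a three-factor degeneracy half the time in the limit and a two-factor degeneracy the other half. This is a connection of the kind anticipated by Kruskal et al. (1989). We do not claim that every larger degeneracy has a core $H_k$.

*Proof of Theorem 2:* Put $d=R-g$. If $X$ has the stated pattern, its factors cannot split into $g+1$ sets with convergent sums. Since $\lambda s(a)s(b)$ is bounded away from zero, Lemma 1 gives $\delta_d(c)\lesssim\sigma\|E\|$. The column directions of $c$ have bounded density, so (3) still holds. This proves the upper bound.

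For the lower bound, divide the columns of $c$ into classes of sizes $k_1,\dots,k_g$. Choose $g$ pairwise nonparallel points inside the ball on which the density is bounded below. Require the first column $c_*$ of each class to lie in a small fixed neighborhood of the corresponding point. Require each other column of the class to lie within $\sigma$ of some $tc_*$, with $t$ in a small fixed neighborhood of 1. This event has probability $\gtrsim\sigma^{(K-1)d}$.

On this event $[a,b,c]$ is within $O(\sigma)$ of an array $Z$ in block form with scalar blocks, and $Z$ is as close as we please to a fixed such array $Z_0$. It suffices to find a ball of radius $\varepsilon\sigma$, within $O(\sigma)$ of $Z$, all of whose arrays have the required pattern and limits.

Let $\psi$ be the map from the coordinates of Lemma 2(a) at $Z_0$ to arrays. Write $Z=\psi(z)$ and $Z_0=\psi(z_0)$. The blocks of $z$ are scalar, so $z+\sigma\mathcal T=\mathcal T$. Consider the Jordan point of $\mathcal T$ with $q=0$ and $N_{jl}=N^{l-1}$, where $N$ is the nilpotent Jordan block of size $k_j$. Let $\chi$ be the parametrization of a neighborhood of this point by the coordinates $x=(y,p,\omega')$ of Lemma 2(b). Put
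$$\varphi(x)=\bigl(\psi(z+\sigma\chi(x))-\psi(z)\bigr)/\sigma .$$
As $(z,\sigma)\to(z_0,0)$, this map and its first derivatives converge, uniformly near 0, to those of the local diffeomorphism $\varphi_0=D\psi(z_0)\,\chi$. In a ball of fixed radius about $\varphi(0)$, the set $(S-Z)/\sigma$ is the image of $\{\omega'=0,\ p\in\Gamma\}$.

Let $v(x)=\sum_jp_{j2}$, summed over the groups with $k_j\ge2$. Define the array $n$ by $\langle n,D\varphi_0(0)x\rangle=v(x)$. We claim that there are $\eta,\varepsilon>0$ for which the following holds whenever $(z,\sigma)$ is close enough to $(z_0,0)$. If
$$\|W-\varphi(0)+\eta n\|\le\varepsilon,$$
then every point of $(S-Z)/\sigma$ nearest to $W$ is $\varphi(x)$ with $p=0$, and the slices of its $j$-th block span $\min(K,k_j)$ dimensions. By Lemma 2(c), the arrays $Z+\sigma W$ then form the ball we need.

If the claim fails, take counterexamples with $\eta\to0$, $\varepsilon=o(\eta)$ and $(z,\sigma)\to(z_0,0)$. The nearest point is within $O(\eta)$ of $\varphi(0)$, so it is $\varphi(x)$ with $x=O(\eta)$. The condition on the slices holds at $x=0$, and hence for such $x$. The difference $h=\varphi(x)-\varphi(0)$ equals $D\varphi_0(0)x+o(\eta)$. Comparison with $\varphi(0)$ gives
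$$\|h\|^2\le2\langle W-\varphi(0),h\rangle=-2\eta\,v(x)+o(\eta^2).$$
Since $v(x)\ge0$, we get $h=o(\eta)$. So the residual $W-\varphi(x)$ is $-\eta n+o(\eta)$.

Now multiply all the eigenvalue deviations by a common number near 1. This keeps $p$ in $\Gamma$ and moves $x$ with a velocity $\dot x$ whose nonzero entries are $i\,p_{ji}$. We have $v(\dot x)=2v(x)$, and $\|\dot x\|\lesssim v(x)$ by (1). The distance to $W$ is stationary, so
$$0=\langle W-\varphi(x),D\varphi(x)\dot x\rangle=-\eta\,v(x)\,(2+o(1)).$$
Hence $v(x)=0$, and $p=0$ by (1). This proves the claim. ∎

*Proof of Theorem 3:* Choose a basis of the third mode beginning with the first two columns of $c$. Then $Y_0$ is seen to be a Jordan point with one block. By Lemma 2, the points of $S$ near $Y_0$ are $\varphi(y,p)$ with $p=(p_2,\dots,p_k)\in\Gamma$, where $\varphi$ is an analytic embedding and $\varphi(0)=Y_0$.

Let $T$ be the span of the $y$-derivatives of $\varphi$ at 0, and let $e_i$ be its $p_i$-derivative there. Let $\bar e$ be the component of $e_2$ perpendicular to $T$. The two signs of $\langle E,\bar e\rangle$ each have probability $1/2$. We show that, for almost every $E$, this sign determines the pattern for all small $\sigma$.

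Fix $E$, and let $Y=\varphi(y,p)$ be any point of $S$ nearest to $X$. Then $(y,p)=O(\sigma)$, and (1) gives $p_i=o(\sigma)$ for $i\ge3$. Thus every limit point of $(Y-Y_0)/\sigma$ lies in the half-space $\mathcal H=T+[0,\infty)e_2$. Conversely, every point of $\mathcal H$ is a limit of points of $(S-Y_0)/\sigma$. So $(Y-Y_0)/\sigma$ tends to the point $E'$ of $\mathcal H$ nearest to $E$. The derivatives of $\frac12\|X-\varphi\|^2$ with respect to the $p_i$, taken at $Y$, are therefore
$$f_i=\sigma(\mu_i+o(1)),\qquad\mu_i=-\langle E-E',e_i\rangle .$$

*Suppose $\langle E,\bar e\rangle<0$.* Then $E'$ is the projection of $E$ onto $T$, and $\mu_2>0$. Scaling the eigenvalue deviations as in the preceding proof gives
$$0=\sum_i i\,p_if_i=\sigma p_2\,(2\mu_2+o(1)).$$
So $p=0$ for small $\sigma$, and Lemma 2(c) gives pattern $(k)$.

*Suppose $\langle E,\bar e\rangle>0$.* Then $p_2>0$ for small $\sigma$, so the deviations $x_1,\dots,x_k$ are not all equal. For $k=2$ this finishes the proof, so let $k\ge3$. Now $E'$ is the projection of $E$ onto $T+\mathbb Re_2$. This space does not contain $e_3$, so $\mu_3\ne0$ almost surely.

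Put $h(x)=\sum_i i\,f_ix^{i-1}$. The deviations may be varied freely subject to $\sum x_r=0$, so $h(x_1)=\dots=h(x_k)$. They lie in an interval about 0 of length $O(\sigma^{1/2})$, on which $h''=\sigma(6\mu_3+o(1))$ does not vanish. Hence they take exactly two values, and $h'(\xi)<0$ at one of these values $\xi$.

If $\xi$ occurred twice, we could replace the two copies by $\xi\pm\sqrt t$. This would change $\frac12\|X-\varphi\|^2$ by $h'(\xi)t+O(t^2)$, which is negative for small $t>0$. So $\xi$ occurs once and the other value occurs $k-1$ times. By Lemma 2(b), $Y$ is a Jordan point with sizes $k-1$ and 1, and Lemma 2(c) gives pattern $(k-1,1)$. Bounded convergence completes the proof. ∎
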